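\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{\textbf{Sharp semiparametric inference for high-dimensional polytomous logistic regression with adversarially contaminated survey clusters}}
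\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum quasi weighted density power divergence estimators for polytomous logistic regression are asymptotically normal when the dimension is fixed and all $n$ sampled clusters follow the model. A single outlying cluster can destroy this limit. We construct corrected estimators of linear contrasts which have the same normal limit when an adversary replaces $o(\sqrt n)$ clusters and the number of coefficients is as large as $n^{1-\delta}$, for any $\delta>0$. No sparsity is assumed, the covariate distribution is unknown, and the dependence within clusters is arbitrary. The associated Wald-type tests keep their asymptotic level and local power. The order $o(\sqrt n)$ cannot be improved. When $r\sqrt n$ clusters are replaced, we determine the minimax error, including its constant, and attain it over the same range of dimensions.
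\end{abstract}

\section{Introduction}

Large surveys collect categorical responses from clusters of units, selected within strata and carrying unequal weights. The polytomous logistic regression (PLR) model relates such responses to covariates. Two difficulties often occur together: the model has many coefficients, and some records are wrong. An error may affect the responses of a cluster, its covariates or its weight.

Castilla, Ghosh, Mart\'{\i}n and Pardo (2019) proposed estimators for this setting based on the density power divergence (DPD) of Basu et al. (1998). Their main result, Theorem 3, gives a normal limit with a sandwich covariance matrix. It concerns a fixed number $p$ of coefficients and an uncontaminated sample, and robustness is studied separately, through influence functions. Later divergence methods for surveys (Castilla and Chocano, 2021; Wei et al., 2026) also keep the dimension fixed.

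Each difficulty has its own literature. For clean data, Wang (2011) allowed a slowly growing $p$ with clustered binary responses. Lin et al. (2024) showed that plug-in $Z$-estimators can lose their centred normal limit at $p\asymp n^{1/2}$, and that the jackknife restores it almost up to $p\asymp n^{2/3}$. Chang and Kuchibhotla (2026) reached nearly linear dimension for smooth functionals of a mean, including least squares coefficients. For contaminated data in fixed dimension, sharp results go back to Huber (1968), Bickel (1984) and Rieder (1994). Minsker (2020) obtained risk minimizers which are consistent under adversarial contamination and asymptotically normal on clean samples. In growing dimension, Prasad et al. (2018) and Awasthi et al. (2022) bounded the Euclidean error of robust estimators in generalized linear models. A bound of that kind is at least of order $\sqrt{p/n}$, so it does not give root-$n$ inference on a coefficient.

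In this paper we treat both difficulties at once. For $p\le n^{1-\delta}$, we obtain the limit law of Castilla et al. (2019), with no increase in variance, after an adaptive adversary has replaced $o(\sqrt n)$ clusters. For $r\sqrt n$ replaced clusters we find the exact minimax error. It has the form familiar from the fixed-dimensional theory, so the nuisance coefficients have no additional first-order cost. We know of no earlier result of either kind in this range of dimensions, even for binary responses under simple random sampling.

Several ingredients are borrowed. One-step corrections along a balancing direction are standard in high dimension (Javanmard and Montanari, 2014). We remove bias by a generalized jackknife (Quenouille, 1956; Schucany et al., 1971), a device used for high-dimensional functionals by Koltchinskii (2025), and we analyse it by leave-one-out arguments in the manner of El Karoui et al. (2013). The principle that stability under deletion yields robustness is the resilience of Steinhardt et al. (2018); see also the Lipschitz extensions of Raskhodnikova and Smith (2015). Our optimal scores are smooth relatives of those of K\"unsch et al. (1989), and the lower bound combines Huber's two-point argument with a duality of the type in Donoho (1994). The main new step is to show that deleting any moderately large set of clusters changes the jackknifed statistic, to first order, by the sum of their \emph{population} influences, although $p$ is almost as large as $n$.

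Section \ref{s2} describes the model and the contamination. The new estimators and their asymptotic distribution are presented in Section \ref{s3}, and Wald-type tests in Section \ref{s4}. Section \ref{s5} determines the minimax error, which is evaluated for an example in Section \ref{s6}. Section \ref{s7} discusses limitations. All proofs are collected in Appendix \ref{app}.

\section{The Minimum Quasi Weighted DPD Estimator}\label{s2}

We number the clusters of all strata consecutively, $i=1,\dots,n$. Cluster $i$ has weight $w_i$, size $m_i$, and a covariate vector $x_i\in\R^{k+1}$ whose first entry is $1$. The vector $y_i$ contains the proportions of its units in the $d+1$ categories. The \emph{record} of the cluster is $Z_i=(v_i,x_i,y_i)$, where $v_i=w_im_i\ge0$. Put $p=d(k+1)$ and $X=I_d\otimes x^\top$, so that $X\beta\in\R^d$ is the vector of linear predictors. A vector in $\R^d$ is given a $(d+1)$-th coordinate equal to zero when one is needed. The PLR probabilities are
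\[
\pi_l(\eta)=e^{\eta_l}\Big/\sum_{j=1}^{d+1}e^{\eta_j},\qquad l=1,\dots,d+1,
\]
and $\Delta^*(\eta)=\partial\pi^\top/\partial\eta$ consists of the first $d$ rows of $\diag(\pi)-\pi\pi^\top$. Both $|\cdot|$ and $\|\cdot\|$ denote Euclidean norms of vectors, and matrices carry the operator norm.

Let $P_i$ be the law of $Z_i$, let $P=n^{-1}\sum_iP_i$ and $\Pn=n^{-1}\sum_i\delta_{Z_i}$, and write $Qf=\int f\,dQ$. The number $d$ is fixed, while $k$, the $P_i$ and the true parameter $\beta_0$ may depend on $n$. For constants $C_0\ge1$ and $\delta\in(0,1/2)$ we assume:
\begin{description}
\item[(A1)] The records are independent and $\mathrm E[y_i\mid v_i,x_i]=\pi(X_i\beta_0)$.
\item[(A2)] $\|\beta_0\|\le C_0$, $Pv^3\le C_0$, and $P\exp\{(e^\top x)^2/C_0^2\}\le2$ for all unit vectors $e$.
\item[(A3)] $P[vxx^\top]\succeq I/C_0$.
\item[(A4)] $p\le n^{1-\delta}$.
\end{description}
Neither the number of strata nor the dependence within a cluster is restricted. Conditions (A2) and (A3) involve only the average law, so bounded nonrandom covariates are allowed when $p$ is fixed.

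For $\lambda>0$, the estimator $\widehat\beta_{\lambda}$ of Castilla et al. (2019) minimizes $\sum_iv_i\ell_\lambda(X_i\beta,y_i)$, where
\[
\ell_\lambda(\eta,y)=\sum_l\pi_l^{1+\lambda}(\eta)-\frac{1+\lambda}{\lambda}\sum_ly_l\pi_l^\lambda(\eta).
\]
The case $\lambda=0$ is the maximum quasi weighted likelihood estimator. With $\pi$ and $\Delta^*$ evaluated at $X\beta_0$, define
\[
U_\lambda=vX^\top\Delta^*\diag^{\lambda-1}(\pi)(y-\pi),\quad
\Psi_\lambda=P[vX^\top\Delta^*\diag^{\lambda-1}(\pi)\Delta^{*\top}X],\quad
\Omega_\lambda=P[U_\lambda U_\lambda^\top].
\]
Their Theorem 3 states that, for fixed $p$, $\sqrt n(\widehat\beta_\lambda-\beta_0)$ has a centred normal limit with covariance $\lim\Psi_\lambda^{-1}\Omega_\lambda\Psi_\lambda^{-1}$.

\begin{definition}
An $s$-contamination is a list of $n$ records which differs from the clean sample $(Z_1,\dots,Z_n)$ in at most $s$ places. The places and the new records may depend on the clean sample, on its law, and on any randomization used by the statistician.
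\end{definition}

Although $\ell_\lambda$ is bounded for $\lambda>0$, the limit above does not survive $s=1$.

\begin{proposition}\label{one}
Let $\lambda>0$, $d=k=1$, $w_i=m_i=1$, $x_i=(1,(-1)^i)^\top$ and $\beta_0=0$. There are a $1$-contamination and a fixed nonempty open rectangle which, for all large $n$, never contains $\sqrt n\,\widehat\beta_\lambda$.
\end{proposition}

\section{The Min--Max Corrected DPD Estimators}\label{s3}

We estimate $\theta_0=a^\top\beta_0$ for a given unit vector $a\in\R^p$. The construction has three steps: a bounded one-step correction, a jackknife, and a min--max over deleted clusters.

An \emph{instrument} is a function $\phi(v,\eta,\zeta)\in\R^{d+1}$, infinitely differentiable in $(\eta,\zeta)\in\R^{2d}$, such that
\[
\pi(\eta)^\top\phi(v,\eta,\zeta)=0,\qquad-\gamma_1\le\phi_l\le\gamma_2\quad(l=1,\dots,d+1)
\]
for some $\gamma_1,\gamma_2>0$. It may depend on $n$, provided that $\phi$ and each of its partial derivatives in $(\eta,\zeta)$ are uniformly $O(\log^2n)$. Choose a radius $R\le\log n$. For a finite measure $Q$ on records, put
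\begin{gather*}
L_Q(\beta)=Q[(v\wedge1)|y-\pi(X\beta)|^2],\qquad g(Z;\beta,u)=y^\top\phi(v,X\beta,Xu),\\
B_Q(\beta,u)=Q[X^\top\Delta^*(X\beta)\phi(v,X\beta,Xu)],
\end{gather*}
and, with any measurable rule for ties,
\[
\beta_Q\in\arg\min_{\|\beta\|\le R}L_Q(\beta),\quad
u_Q\in\arg\min_{\|u\|\le R}\|B_Q(\beta_Q,u)-a\|,\quad
\theta_Q=a^\top\beta_Q+Qg(\cdot\,;\beta_Q,u_Q).
\]
Thus $\beta_Q$ is the minimum DPD estimator with $\lambda=1$ and capped weights. The choice of $u_Q$ makes the correction cancel the error of $a^\top\beta_Q$ to first order.

Let $J=\lceil1/\delta\rceil$ and $[J]=\{1,\dots,J\}$. Give the clusters independent labels $j(i)$, uniform on $[J]$ and independent of the clean sample. For $\emptyset\ne S\subseteq[J]$ and a set $D$ of deleted clusters, compute from the observed records
\[
\mu_S^D=\frac{J}{n|S|}\sum_{i\notin D,\ j(i)\in S}\delta_{Z_i},\qquad
\Theta(D)=\sum_{S\neq\emptyset}c_S\,\theta_{\mu_S^D},\qquad c_S=\frac{(-1)^{J-|S|}|S|^J}{J!}.
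\]
Finally, let $N=\lfloor n^{1-\delta}\rfloor$. For any real statistic $F(D)$ computed from the records outside $D$, and $c_1,c_2\ge0$, define
\[
\sM_{c_1,c_2}F=\min_{|D|\le N}\ \max_{|D'|\le N}\Big\{F(D\cup D')+\frac{c_2|D|-c_1|D'|}{n}\Big\}.
\]

\begin{definition}
The min--max corrected estimator of $\theta_0$ is $\check\theta=\sM_{c_1,c_2}\Theta$, with $c_j=\gamma_j+1/\log n$.
\end{definition}

\subsection{Asymptotic distribution}

We use two conditions on the instrument, with a constant $C_1$. They will be deduced from (A1)--(A3) for the instruments of interest.
\begin{description}
\item[(B1)] $\|\beta_0\|\le R-1$, and $e^\top\partial_uB_P(\beta_0,u)e\ge1/C_1$ whenever $\|e\|=1$ and $\|u\|\le R$.
\item[(B2)] $B_P(\beta_0,u_0)=a$ for some $u_0$ with $\|u_0\|\le R-1$.
\end{description}
The influence function of $\check\theta$ is then $\varphi=g(\cdot\,;\beta_0,u_0)$, and $P_i\varphi=0$ for every $i$. In what follows $\Pn$ always refers to the clean sample.

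\begin{theorem}\label{general}
Assume (A1)--(A4), (B1) and (B2). For every $K>0$ and all large $n$, the following holds with probability at least $1-n^{-K}$. For all $s\le N$ and all $s$-contaminations,
\[
|\check\theta-\theta_0-\Pn\varphi|\le\Big(\gamma_1+\gamma_2+\frac2{\log n}\Big)\frac sn+n^{-1/2-\delta/4}.
\]
\end{theorem}

To first order, the adversary can therefore do no more harm than to an ordinary average of numbers in $[-\gamma_1,\gamma_2]$. The estimator does not use the value of $s$.

To recover the DPD limit, fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put $\chi_T=\chi\{(|\eta|^2+|\zeta|^2)/T^2\}$. For fixed $\lambda\ge0$ take
\begin{equation}\label{dpd}
\phi=(v\wedge T)\,\chi_T\,(I-\mathbf 1\pi^\top)\diag^{\lambda-1}(\pi)\Delta^{*\top}\zeta,\qquad
\gamma_1=\gamma_2=6T^2,\qquad R=\sqrt T .
\end{equation}
Let $M$ be a $p\times q$ matrix with unit columns, where $q$ is fixed. Let $\check\theta_M$ collect the estimators for these columns, and put $V_\lambda=M^\top\Psi_\lambda^{-1}\Omega_\lambda\Psi_\lambda^{-1}M$.

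\begin{theorem}\label{main}
Assume (A1)--(A4) and use (\ref{dpd}) with $T_0\le T\le\log n$, where $T_0$ is a sufficiently large constant depending on $C_0$, $d$ and $\lambda$. Consider any sequence of $s_n$-contaminations.
\begin{description}
\item[a)] If $T$ is fixed and $s_n\le N$, then $\check\theta_M-M^\top\beta_0=O_P(n^{-1/2}+s_n/n)$.
\item[b)] If $T\to\infty$ and $T^2s_n=o(\sqrt n)$, then
\[
\sqrt n(\check\theta_M-M^\top\beta_0)=\sqrt n\,M^\top\Psi_\lambda^{-1}\Pn U_\lambda+o_P(1).
\]
If, in addition, the eigenvalues of $V_\lambda$ are bounded away from zero, then
\begin{equation}\label{clt}
\sqrt n\,V_\lambda^{-1/2}(\check\theta_M-M^\top\beta_0)\overset{\mathcal L}{\longrightarrow}\mathcal N(0,I_q).
\end{equation}
\end{description}
\end{theorem}

\begin{remark}
Every bound $s_n=o(\sqrt n)$ is covered by $T=\min\{\log n,(\sqrt n/(1+s_n))^{1/4}\}$, so no logarithmic factor is lost. For fixed $p$, $M=I_p$ and $s_n=0$, (\ref{clt}) is the limit law of Castilla et al. (2019). The value $\lambda=0$ is allowed, so this protection against outliers is available at the variance of the quasi weighted likelihood estimator.
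\end{remark}

\section{Testing Linear Hypotheses under Contamination}\label{s4}

Consider $H_0:M^\top\beta_0=l$. Let $u_{Q,j}$ be the vector $u_Q$ for the $j$-th column of $M$. Define the entry $\check V_{jj'}$ of a matrix $\check V$ by applying $\sM_{0,0}$ to
\begin{equation}\label{var}
D\mapsto Q[g(\cdot\,;\beta_Q,u_{Q,j})\,g(\cdot\,;\beta_Q,u_{Q,j'})],\qquad Q=\mu_{[J]}^D .
\end{equation}
The Wald-type statistic is $W_n=n(\check\theta_M-l)^\top\check V^{-1}(\check\theta_M-l)$, with $W_n=0$ if $\check V$ is singular.

\begin{theorem}\label{wald}
Under the conditions of (\ref{clt}), $\check V-V_\lambda\to0$ in probability. If moreover $n(M^\top\beta_0-l)^\top V_\lambda^{-1}(M^\top\beta_0-l)\to\Delta<\infty$, then $W_n$ converges in law to the noncentral $\chi_q^2(\Delta)$ distribution. In particular, the limit under $H_0$ is $\chi^2_q$.
\end{theorem}

\section{Influence Functions and the Minimax Error}\label{s5}

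We now allow $r\sqrt n$ contaminated clusters, with $r>0$ fixed. Following Huber (1968), we seek the smallest error which is exceeded, in each direction, with probability at most $\alpha\in(0,1/2)$. Let $z$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$.

Let $G$ be the law of $x$ under $P$. Under $P^\circ$, let $x\sim G$, and let $y$ be the $l$-th unit vector with conditional probability $\pi_l(X\beta_0)$. This describes clusters of one unit, and also perfectly correlated clusters. Put $\Lambda=X^\top(y_l-\pi_l(X\beta_0))_{l\le d}$, and consider the bounded influence functions
\[
\mathcal I=\{\varphi\in L_\infty(P^\circ):\ \mathrm E^\circ[\varphi\mid x]=0,\ P^\circ[\varphi\Lambda]=a\}.
\]
With $\osc\varphi=\operatorname{ess\,sup}\varphi-\operatorname{ess\,inf}\varphi$, define
\[
\tau(G,\beta_0)=\inf_{\varphi\in\mathcal I}\big\{z\|\varphi\|_{L_2(P^\circ)}+r\osc\varphi\big\}.
\]

\begin{theorem}\label{minimax}
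Let $\eps>0$.
\begin{description}
\item[a)] There is an estimator $\widehat\theta$, whose definition uses only $a,d,C_0,\delta,r,\alpha$ and $\eps$, such that under (A1)--(A4) and any $r\sqrt n$-contaminations, for both signs,
\[
\limsup_{n\to\infty}\Pr\{\pm\sqrt n(\widehat\theta-\theta_0)>\tau(G,\beta_0)+\eps\}\le\alpha .
\]
\item[b)] Let a sequence $(G,\beta_0)$ satisfy (A2)--(A4) with $v\equiv1$. There are two sequences of models $(G_\pm,\beta_\pm)$, with identically distributed clusters, $w_i=m_i=1$, $\|\beta_\pm-\beta_0\|=O(n^{-1/2})$ and $\|dG_\pm/dG-1\|_\infty=O(n^{-1/4})$, and there are $r\sqrt n$-contaminations of them, such that every estimator $\widehat\theta$ satisfies
\[
\liminf_{n\to\infty}\ \max_\pm\ \Pr\nolimits_\pm\{\mp\sqrt n(\widehat\theta-a^\top\beta_\pm)\ge\tau(G_\pm,\beta_\pm)-\eps\}>\alpha .
\]
\end{description}
\end{theorem}

For large $n$ the models in b) satisfy (A1)--(A4) with $2C_0$ in place of $C_0$. Hence $\tau(G,\beta_0)/\sqrt n$ is the exact local minimax error when the dependence within clusters is unspecified, and it is attained without knowledge of $G$ or $\beta_0$. It also follows that Theorem \ref{main} tolerates the largest possible order of contamination.

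\begin{corollary}\label{sharp}
For no $r>0$ is there an estimator which satisfies (\ref{clt}) under all $r\sqrt n$-contaminations of all sequences of models allowed in Theorem \ref{main}.
\end{corollary}

\section{Illustrative Example: Normal Covariates}\label{s6}

Let $d=1$ and $\beta_0=0$, let the $k$ covariates be independent standard normal, and let $a$ select the coefficient of one of them, say $x_1$. The elements of $\mathcal I$ are the functions $f(x)(y_1-y_2)$ with $f$ bounded and $\mathrm E[f(x)x]=2a$. Their oscillation is $2\|f\|_\infty$. For a given bound on $|f|$, pointwise minimization of the Lagrangian shows that $\mathrm Ef^2$ is smallest for a multiple of $x_1$ clipped to some interval $[-c,c]$, or for the limit as $c\to0$. Therefore
\[
\tau=\inf_{c>0}\frac{2z\{\mathrm E\min(x_1^2,c^2)\}^{1/2}+4rc}{\Pr(|x_1|\le c)} .
\]
The minimax error is thus the same with $n^{0.99}$ covariates as with one.

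\section{Concluding Remarks}\label{s7}

The normal limit of the minimum quasi weighted DPD estimator can be retained with $n^{1-\delta}$ coefficients and $o(\sqrt n)$ arbitrary clusters, and at the critical order $\sqrt n$ the best possible error is known exactly. Proposition \ref{one} shows that some change of estimator is necessary for this.

These results describe what is statistically possible. The min--max step searches over subsets, and we do not give a polynomial-time algorithm or a numerical study. As in Castilla et al. (2019), inference is model-based, with independent clusters. We do not claim that the dimension range (A4) or the sub-Gaussian condition in (A2) is optimal.

\appendix
\section{Appendix}\label{app}

Constants $c,C>0$ do not depend on $n$, and $\sL$ denotes a quantity of the form $C\log^Cn$. All three may change from line to line. Put $\kappa=\sqrt{p/n}\le n^{-\delta/2}$. An event holds \emph{with high probability} if its complement has probability $O(n^{-K})$ for every $K$. We write $F\prec F'$, or $F=O_\prec(F')$, if for every $\eps>0$ we have $|F|\le n^\eps F'$ with high probability.

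We shall use the following fact.
\begin{description}
\item[(M)] Let $F$ be a $C^1$ map from a closed ball of $\R^p$ to $\R^p$, with $e^\top F'e\ge c$ for all unit $e$. Suppose that $\|F(u_1)-a\|\le c\eps$ and that the ball contains $\{\|u-u_1\|\le\eps\}$. Then $F(u)=a$ has exactly one solution in the ball, and it lies within $\eps$ of $u_1$.
\end{description}
Indeed, $(F(u)-a)^\top(u-u_1)\ge0$ when $\|u-u_1\|=\eps$, so Brouwer's theorem gives a solution. Strict monotonicity gives uniqueness.

\subsection*{Proof of Proposition \ref{one}}
\begin{proof}
Replace the first record by $v=1$, $x=(1,n)^\top$, $y=(1,0)^\top$. Its loss tends to $1$ as $\eta\to-\infty$ and to $-1/\lambda$ as $\eta\to\infty$, and the derivative of this loss is $O(e^{-c|\eta|})$. Suppose that $\sqrt n\widehat\beta_\lambda\in(-1,1)\times(-2\eps,-\eps)$. By the first-order condition, the total loss of the other records has gradient $O(ne^{-c\eps\sqrt n})$ at $\widehat\beta_\lambda$. Its Hessian is bounded by $Cn$ everywhere. Raising the slope by $3\eps/\sqrt n$ therefore increases that loss by at most $C\eps^2+o(1)$, while the loss of the first record falls by $1+1/\lambda-o(1)$. For small fixed $\eps$ and large $n$, this contradicts minimality.
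\end{proof}

\subsection*{Auxiliary results}

\begin{lemma}\label{small}
Assume (A1)--(A3).
\begin{description}
\item[a)] If $A(\eta,\zeta)$ is a continuous, symmetric, positive definite $d\times d$ matrix function and $R$ is fixed, then $P[(v\wedge1)X^\top A(X\beta_0,Xu)X]\succeq c_{A,R}I$ for $\|u\|\le R$, with $c_{A,R}>0$.
\item[b)] $L_P(\beta)-L_P(\beta_0)\ge c\min(\|\beta-\beta_0\|^2,1)$ for all $\beta$.
\item[c)] $P^\circ|u^\top\Lambda|\ge c\|u\|$ for all $u$.
\end{description}
\end{lemma}
\begin{proof}
For a unit vector $e$ we have $P[v|Xe|^2]\ge1/C_0$ and $P[v^2|Xe|^4]\le C$. The set $\{v<c\}\cup\{|Xe|<c\}$ contributes at most $Cc$ to the first integral. By Cauchy--Schwarz, $\{v\ge c,\ |Xe|\ge c\}$ has probability at least $c$ when $c$ is small. By (A2), half of this probability remains if we also require $|X\beta_0|\le C$ and, for a), $|Xu|\le CR$. Integration over this event gives a).

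For b), note that $L_P(\beta)-L_P(\beta_0)=P[(v\wedge1)|\pi(X\beta)-\pi(X\beta_0)|^2]$. For $|\eta_0|\le C$ we have $|\pi(\eta)-\pi(\eta_0)|\ge c\min(|\eta-\eta_0|,1)$, because $\pi^{-1}$ is Lipschitz near compact subsets of the open simplex. For c), use $\sum_l\pi_l(\eta_0)|\zeta_l-\sum_j\pi_j(\eta_0)\zeta_j|\ge c|\zeta|$ for $|\eta_0|\le C$.
\end{proof}

Write $\vt=(\beta,u)$, $\vt_0=(\beta_0,u_0)$, $\vt_Q=(\beta_Q,u_Q)$, $\bX=I_{2d}\otimes x^\top$ and $\mathcal B=\{\vt:\|\beta\|,\|u\|\le R\}$. Let $\psi(Z;\vt)$ be the integrand for which $Q\psi(\vt)=(\nabla L_Q(\beta),B_Q(\beta,u))$. It has the form $\bX^\top\psi_0(\bX\vt;v,y)$, where $\psi_0$ and each of its derivatives are bounded by $\sL$. Put $H_Q(\vt)=Q\nabla\psi(\vt)$ and $\bar a=(a,0)$. Since $Pg(\beta,u)=P[\{\pi(X\beta_0)-\pi(X\beta)\}^\top\phi]$, condition (B2) gives
\begin{equation}\label{orth}
\bar a+P\nabla g(\vt_0)=0 .
\end{equation}

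Let $\cl$ denote clipping to $[-1,1]$. For a signed measure $\nu$, define
\[
\|\nu\|_*=\sup\Big|\nu\Big[h_0(\bX\vt;v,y)\,(e_1^\top x)(e_2^\top x)\prod_{l=1}^m\cl(b_l^\top x)\Big]\Big| .
\]
The supremum is over $\vt\in\mathcal B$, $0\le m\le J+2$, and vectors $e_1,e_2,b_l$ of norm at most one. The function $h_0$ is either $1$ or a partial derivative, of order $0$ to $J+2$ in $(\eta,\zeta)$, of $(v\wedge1)|y-\pi(\eta)|^2$, of $y^\top\phi$, or of a coordinate of $\psi_0$. Because $x$ contains an intercept, either factor $e_j^\top x$ may be replaced by $1$.

For $j\in[J]$ put
\[
\mu_j=\frac Jn\sum_{j(i)=j}\delta_{Z_i},\qquad\bar\mu_j=\frac Jn\sum_{j(i)=j}P_i,\qquad\nu_j=\mu_j-P,\qquad\nu_{J+j}=\bar\mu_j-P .
\]
Lemmas \ref{conc}--\ref{delete} concern the clean sample and assume (A1)--(A4).

\begin{lemma}\label{conc}
We have $\max_i\|x_i\|\prec\sqrt p$, $\max_{j\le2J}\|\nu_j\|_*\prec\kappa$, $\|\Pn xx^\top\|\prec1$ and
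\[
\rho:=\max_{|D|\le2N}\Big\|\frac1n\sum_{i\in D}x_ix_i^\top\Big\|\prec n^{-\delta/2}.
\]
\end{lemma}
\begin{proof}
By (A2),
\begin{equation}\label{tail}
\Pr(|e^\top x_i|>t)\le2n\exp(-t^2/C_0^2)\qquad(\|e\|=1).
\end{equation}
Applied to the coordinates, this gives the first claim.

Every function $h$ in the definition of $\|\cdot\|_*$ satisfies $P|h|^l\le l!\,\sL^l$ for $l\ge2$. Bernstein's inequality applies to the independent variables $J1\{j(i)=j\}h(Z_i)$, and by Jensen's inequality also to $J1\{j(i)=j\}P_ih$. It gives $|\nu_jh|\le\sL(\sqrt{t/n}+t/n)$ with probability at least $1-2e^{-t}$. The parameters of $h$ have an $n^{-3}$-net with $\exp(Cp\log n)$ points, and $h$ is Lipschitz in them with constant $\sL\|x\|^3$. Take $t=p\log^2n$ and use $(\Pn+P)\|x\|^3\prec p^{3/2}$. This proves the second claim. The third follows because $\Pn-P=J^{-1}\sum_{j\le J}\nu_j$.

Finally, with $b=(n/N)^{1/4}$ and $\|e\|=1$,
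\[
\frac1n\sum_{i\in D}(e^\top x_i)^2\le\frac{2Nb^2}n+\Pn[(e^\top x)^2\cl(e^\top x/b)^2]\le\frac{2Nb^2}n+\frac C{b^2}+\|\Pn-P\|_* ,
\]
which gives the last claim.
\end{proof}

\begin{lemma}\label{local}
Assume (B1). Let $n$ be large, and let $Q$ be a signed measure with $|Q|\le C(\Pn+P)$ and $\eps:=\|Q-P\|_*\le n^{-\delta/4}$.
\begin{description}
\item[a)] $\|\beta_Q-\beta_0\|\le C\eps$. On $\|u\|\le R$, the maps $B_Q(\beta_Q,\cdot)$ and $B_P(\beta_0,\cdot)$ differ by at most $\sL\eps$, and so do their Jacobians. If $Q$ is a linear combination of the $P_i$, then $\theta_Q=\theta_0$.
\item[b)] Assume also (B2), and let $\mathcal U=\{\|\vt-\vt_0\|\le n^{-\delta/10}\}$. Then $\|\vt_Q-\vt_0\|\le\sL\eps$ and $Q\psi(\vt_Q)=(0,a)$. For $\vt,\vt'\in\mathcal U$,
\[
\|H_Q(\vt)^{-1}\|\le\sL,\qquad\|\vt-\vt'\|\le\sL\|Q\psi(\vt)-Q\psi(\vt')\| .
\]
\end{description}
\end{lemma}
\begin{proof}
By H\"older's inequality and (A2), each derivative of $P\psi$ has operator norm at most $\sL$. Lemma \ref{small}b) gives $\|\beta_Q-\beta_0\|\le C\sqrt\eps$ and $\nabla^2L_P(\beta_0)\succeq cI$. Thus $\beta_Q$ is an interior stationary point, lying in a ball about $\beta_0$ on which $\nabla^2L_Q\succeq cI/2$. Hence $\|\beta_Q-\beta_0\|\le C\|\nabla L_Q(\beta_0)\|\le C\eps$, and the comparison of the two maps follows. If $Q$ is a combination of the $P_i$, then (A1) gives $\nabla L_Q(\beta_0)=0$ and $Qg(\beta_0,\cdot)=0$. So $\beta_Q=\beta_0$ and $\theta_Q=\theta_0$.

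For b), fact (M) shows that $B_Q(\beta_Q,u)=a$ has a unique solution, within $\sL\eps$ of $u_0$. This solution is $u_Q$. The matrix $H_P(\vt_0)$ is block triangular, and its diagonal blocks have bounded inverses, so $\|H_P(\vt_0)^{-1}\|\le\sL$. On $\mathcal U$ we have $\|H_Q(\vt)-H_P(\vt_0)\|\le\sL n^{-\delta/10}$. The same bound holds for averages of $H_Q$ along segments, which proves both inequalities.
\end{proof}

In the next three lemmas (B1) and (B2) are in force. For $t\in[0,1]^{2J}$ define
\begin{gather*}
Q_t=P+\sum_{j=1}^{2J}t_j\nu_j,\qquad\vt(t)=\vt_{Q_t},\qquad\theta(t)=\theta_{Q_t},\qquad H(t)=H_{Q_t}(\vt(t)),\\
\xi(t)=H(t)^{-\top}\{\bar a+Q_t\nabla g(\vt(t))\}.
\end{gather*}
With high probability, Lemma \ref{local} and the implicit function theorem make these functions smooth on a neighbourhood of the cube. Differentiation gives
\begin{equation}\label{env}
\partial_j\theta(t)=\nu_jI_t,\qquad I_t=g(\cdot\,;\vt(t))-\xi(t)^\top\psi(\cdot\,;\vt(t)).
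\end{equation}
By (\ref{orth}), $\xi(0)=0$ and $I_0=\varphi$. For a multiset $A$ of indices, $\partial_A$ denotes the corresponding partial derivative in $t$.

\begin{lemma}\label{deriv}
Uniformly in $t$ and $i$, and for $1\le|A|\le J$,
\[
\|\partial_A\vt\|+\|\partial_A\xi\|\prec\kappa^{|A|},\qquad|\partial_j\partial_A\theta|\prec\kappa^{|A|+1},\qquad|\bX_i(\vt(t)-\vt_0)|+|\bX_i\xi(t)|\prec\kappa .
\]
\end{lemma}
\begin{proof}
All bounds below are uniform in $t$ and in the cluster indices. A superscript $(i)$ denotes the same object computed after dropping the summand $\delta_{Z_i}$ from $\mu_{j(i)}$. If $\sum_j\|\nu_j^{(i)}\|_*>n^{-\delta/4}/2$, the vectors with superscript $(i)$ are set to zero. They are thus independent of $Z_i$. Dropping the summand changes $\|\nu_j\|_*$ by $O_\prec(p/n)$, so with high probability the convention is never used. Lemma \ref{local}b) gives
\begin{equation}\label{loo}
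\|\vt-\vt^{(i)}\|\prec\sqrt p/n=\kappa^2/\sqrt p .
\end{equation}

\emph{Step 1: a multilinear bound.} Put $\varsigma=\kappa$ if $\nu$ is $\nu_j$ or $\nu_j^{(i)}$, and $\varsigma=1$ if $\nu$ is $Q_t$ or $Q_t^{(i)}$. Let $b_1,\dots,b_m$, with $m\le J+4$, be random vectors in $\R^{k+1}$ such that $\|b_l\|\prec\tau_l$ for deterministic $\tau_l$. Suppose that $\max_{i'}|b_l^\top x_{i'}|\prec\tau_l$ for all but at most two indices $l$. Then, for $h_0$ as in the definition of $\|\cdot\|_*$,
\begin{equation}\label{multi}
\sup_{\vt\in\mathcal B}\Big|\nu\Big[h_0(\bX\vt;v,y)\prod_lb_l^\top x\Big]\Big|\prec\varsigma\prod_l\tau_l ,
\end{equation}
uniformly in the two exceptional vectors. To see this, divide each nonexceptional $b_l$ by $n^{2\eps}\tau_l$ and clip the resulting linear form. With high probability this changes nothing at the sample points. The rest of $\nu$ is dominated by $CP$, and there (A2) bounds the change by $\sL\exp(-cn^{2\eps})$ times the norms of the exceptional vectors. After clipping, apply Lemma \ref{conc}, together with H\"older's inequality for the term $P$ in $Q_t$. Since $\eps>0$ is arbitrary, (\ref{multi}) follows.

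\emph{Step 2: vectors of order $\tau$.} Let $\tau=\kappa^l$ with $1\le l\le J$. Say that $b(t)\in\R^{2p}$ has order $\tau$ if
\[
\|b\|\prec\tau\qquad\text{and}\qquad\|b-b^{(i)}\|\prec\tau/\sqrt p .
\]
Each $b$ used below is formed by differentiation, products and multiplication by $H^{-1}$ or $H^{-\top}$. When $\max_i\|x_i\|\le n$, its version $b^{(i)}$ is therefore $n^C$-Lipschitz in $t$. Independence, (\ref{tail}) and a net of polynomial size in $t$ give
\begin{equation}\label{indep}
|\bX_ib^{(i)}(t)|\prec\sup_t\|b^{(i)}(t)\|+n^{-J}.
\end{equation}
Since $\|x_i\|\prec\sqrt p$, a vector of order $\tau$ satisfies $|\bX_ib|\prec\tau$ for all $i$. It then also satisfies $|\bX_{i'}b^{(i)}|\prec\tau$ for all $i,i'$.

\emph{Step 3: products.} If $b_l$ has order $\tau_l$, then $\nu\nabla^m\psi(\vt)[b_1,\dots,b_m]$ has order $\varsigma\prod_l\tau_l$, for $\nu=\nu_j$ or $Q_t$ and $0\le m\le J$. The norm is bounded by pairing with a unit vector $e$ and applying (\ref{multi}) coordinatewise. We pass to the version $(i)$ in three stages.
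\begin{itemize}
\item Dropping $\delta_{Z_i}$ costs $O_\prec(n^{-1}\sqrt p\prod_l\tau_l)$, by Step 2.
\item Replacing one $b_l$ by $b_l^{(i)}$ costs $O_\prec(\varsigma\prod_l\tau_l/\sqrt p)$, by (\ref{multi}) with exceptional vectors $e$ and $b_l-b_l^{(i)}$.
\item Replacing $\vt$ by $\vt^{(i)}$ costs no more, by the mean value theorem, (\ref{loo}), and (\ref{multi}) with exceptional vectors $e$ and $\vt-\vt^{(i)}$.
\end{itemize}

\emph{Step 4: inversion.} If $f$ has order $\tau$, so do $H^{-1}f$ and $H^{-\top}f$. Let $b=H^{-1}f$; the other case is identical. Clearly $\|b\|\prec\tau$. Put $\Gamma=\sup_t\max_i|\bX_ib|$. The summand $\delta_{Z_i}$ contributes $O_\prec(\Gamma\sqrt p/n)$ to $(H-H^{(i)})b$. The change of $\vt$ contributes at most
\[
\sL\sup_{\|e\|=1}(\Pn+P)\big[|\bX e|\,|\bX(\vt-\vt^{(i)})|\,|\bX b|\big]\prec(\Gamma+\tau)\sqrt p/n .
\]
From $b-b^{(i)}=(H^{(i)})^{-1}\{f-f^{(i)}-(H-H^{(i)})b\}$ we obtain
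\[
\|b-b^{(i)}\|\prec(\tau+\kappa^2\Gamma)/\sqrt p .
\]
With (\ref{indep}) this gives $\Gamma\prec\tau+\kappa^2\Gamma$. As $\kappa^2\le n^{-\delta}$, we conclude that $\Gamma\prec\tau$, and so $b$ has order $\tau$.

\emph{Step 5: induction.} Apply $\partial_A$ to $Q_t\psi(\vt(t))=(0,a)$. This expresses $-H\partial_A\vt$ as a finite sum of terms
\[
\nu\nabla^m\psi(\vt)[\partial_{A_1}\vt,\dots,\partial_{A_m}\vt],\qquad1\le|A_l|<|A|,
\]
where either $\nu=Q_t$ and $\sum_l|A_l|=|A|$, or $\nu=\nu_j$ and $\sum_l|A_l|=|A|-1$. By Steps 3 and 4 and induction, $\partial_A\vt$ has order $\kappa^{|A|}$. Integrating the first derivatives gives $|\bX_i(\vt(t)-\vt_0)|\prec\kappa$.

By (\ref{orth}), Lemma \ref{conc} and (\ref{loo}), the vector $f=\bar a+Q_t\nabla g(\vt(t))$ has order $\kappa$. By Step 4 so does $\xi$, whence $|\bX_i\xi|\prec\kappa$. The chain rule and (\ref{multi}) give $\|\partial_AH\|+\|\partial_Af\|\prec\kappa^{|A|}$. Leibniz's rule in $H^\top\xi=f$ then yields $\|\partial_A\xi\|\prec\kappa^{|A|}$. Finally, apply $\partial_A$ to (\ref{env}). Each resulting term contains at most one factor involving $\xi$, so (\ref{multi}) gives $|\partial_j\partial_A\theta|\prec\kappa^{|A|+1}$.
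\end{proof}

\begin{lemma}\label{jack}
$\Theta(\emptyset)-\theta_0-\Pn\varphi\prec\kappa/\sqrt n$.
\end{lemma}
\begin{proof}
Consider a monomial in $t_1,\dots,t_J$ of degree $l\le J$ which involves exactly the variables in a set $A$. Evaluate it at $t=1_S/|S|$ and sum with the coefficients $c_S$. The result is
\begin{equation}\label{polar}
\frac1{J!}\sum_{S\supseteq A}(-1)^{J-|S|}|S|^{J-l}=
\begin{cases}(J-l)!/J!,&|A|=l,\\0,&|A|<l,\end{cases}
\end{equation}
because the sum is a finite difference of order $J-|A|$ of a monic polynomial of degree $J-l$. At $t=1_S/|S|$ we have $Q_t=\mu_S^\emptyset$. Taylor's formula of order $J$ and Lemma \ref{deriv} therefore give
\[
\Theta(\emptyset)=\sum_{A\subseteq[J]}\frac{(J-|A|)!}{J!}\,\partial_A\theta(0)+O_\prec(\kappa^{J+1}).
\]
Repeat this in the variables $t_{J+1},\dots,t_{2J}$. The measures are now combinations of the $P_i$. By Lemma \ref{local}a), the same formula holds with $\theta_0$ on the left and the shifted set $J+A$ in place of $A$ in the derivative. Subtract the two formulas. The terms with $A=\emptyset$ cancel, and those with $|A|=1$ give $J^{-1}\sum_j(\mu_j-\bar\mu_j)\varphi=\Pn\varphi$.

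For $|A|\ge2$, shift the indices one at a time. By (\ref{env}), $\partial_A\theta(0)-\partial_{J+A}\theta(0)$ is a sum of terms $(\mu_j-\bar\mu_j)h$, where $h=\partial_{A'}I_t|_{t=0}$, $|A'|=|A|-1$ and $j\notin A'$. The recursions of Step 5, at $t=0$, express $h$ through $P$, $\vt_0$ and the $\nu_l$ with $l\in A'$. We use this expression to define $h$ on the whole probability space. It depends only on the labels and on the records whose label is not $j$. By Lemma \ref{deriv} and H\"older's inequality, $\|h\|_{L_b(P)}\prec\kappa$ for each fixed $b\ge2$. Conditionally on the labels and on those records, the Marcinkiewicz--Zygmund inequality gives
\[
\mathrm E|(\mu_j-\bar\mu_j)h|^b\le C_b\,n^{-b/2}P|h|^b .
\]
As $b$ is arbitrary, $(\mu_j-\bar\mu_j)h\prec\kappa/\sqrt n$. It remains to note that $\kappa^J\le n^{-1/2}$.
\end{proof}

\begin{lemma}\label{delete}
Uniformly over $|D|\le2N$,
\[
\Theta(D)-\Theta(\emptyset)+\frac1n\sum_{i\in D}\varphi(Z_i)\prec n^{-\delta/2}\,\frac{|D|}n .
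\]
\end{lemma}
\begin{proof}
Fix $S$, and put $Q=\mu_S^\emptyset$, $Q'=\mu_S^D$, $\sigma=Q-Q'$, $\vt'=\vt_{Q'}$ and $\xi=\xi(1_S/|S|)$. Since $\|\sigma\|_*\le\sL\rho$, we have
\begin{equation}\label{near}
\max_{|D|\le2N}\|\mu_S^D-P\|_*\prec n^{-\delta/2},
\end{equation}
and Lemma \ref{local} applies to every $Q'$. By Cauchy--Schwarz, $\sigma|\bX b|\le C\|b\|\sqrt{\rho|D|/n}$ for all $b$. Consequently
\[
\|\vt'-\vt_Q\|\le\sL\|\sigma\psi(\vt_Q)\|\le\sL\sqrt{\rho|D|/n}.
\]
Consider $F(\vt)=\bar a^\top\vt+Qg(\vt)-\xi^\top\{Q\psi(\vt)-(0,a)\}$. By the definition of $\xi$, it is stationary at $\vt_Q$, where its value is $\theta_Q$. Its Hessian is $O_\prec(1)$ everywhere, because $\max_i|\bX_i\xi|\prec\kappa$ and $\|\Pn xx^\top\|\prec1$. Hence $F(\vt')-\theta_Q\prec\rho|D|/n$. Since $Q'\psi(\vt')=(0,a)$,
\[
\theta_{Q'}=F(\vt')+\sigma[\xi^\top\psi(\vt')]-\sigma g(\vt').
\]
By Lemma \ref{deriv}, the middle term is $O_\prec(\kappa|D|/n)$, and
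\[
|\sigma g(\vt')-\sigma\varphi|\le\sL\,\sigma|\bX(\vt'-\vt_Q)|+\sL\,\sigma|\bX(\vt_Q-\vt_0)|\prec(\rho+\kappa)|D|/n .
\]
Thus $\theta_{Q'}-\theta_Q+\sigma\varphi\prec n^{-\delta/2}|D|/n$. None of the events used depends on $D$. Sum with the coefficients $c_S$, and note that $J\sum_{S\ni j}c_S/|S|=1$ by (\ref{polar}).
\end{proof}

\begin{lemma}\label{mm}
Suppose that, on the clean sample and for some numbers $f$ and $\eps\ge0$,
\[
-c_2|D|/n-\eps\le F(D)-f\le c_1|D|/n+\eps\qquad\text{for all }|D|\le2N .
\]
Then $|\sM_{c_1,c_2}F-f|\le(c_1+c_2)s/n+\eps$ on every $s$-contamination with $s\le N$.
\end{lemma}
\begin{proof}
Let $O$ be the set of altered records. On any set containing $O$, the observed and clean values of $F$ agree. Taking $D=O$ in the minimum gives
\[
\sM_{c_1,c_2}F\le f+\eps+\max_{D'}\frac{c_1(|O|+|D'|)+c_2|O|-c_1|D'|}n=f+\eps+\frac{(c_1+c_2)|O|}n .
\]
Taking $D'=O$ in the maximum, for each $D$, gives the lower bound in the same way.
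\end{proof}

\subsection*{Proof of Theorem \ref{general}}
\begin{proof}
We have $-\gamma_1\le\varphi\le\gamma_2$, since $y$ is a probability vector. By Lemma \ref{delete}, with high probability the hypothesis of Lemma \ref{mm} holds for $F=\Theta$, with $c_j=\gamma_j+1/\log n$, $\eps=0$, and $f$ the clean value of $\Theta(\emptyset)$. By Lemma \ref{jack}, with high probability $|f-\theta_0-\Pn\varphi|\le n^{-1/2-\delta/4}$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}
\begin{proof}
In the verification of (B1) and (B2), constants depend only on $C_0,d,\lambda$ and $\chi$. The $l$-th entry of $\diag^{\lambda-1}(\pi)\Delta^{*\top}\zeta$ is $\pi_l^\lambda(\zeta_l-\sum_j\pi_j\zeta_j)$, and all derivatives of $\pi_l^\lambda$ are bounded. Hence (\ref{dpd}) is an instrument, with $|\phi_l|\le4\sqrt2\,T^2$ and derivatives $O(T^2)$.

The matrix $W=\Delta^*\diag^{\lambda-1}(\pi)\Delta^{*\top}$ is bounded and positive definite, so $\Psi_\lambda\succeq cI$ by Lemma \ref{small}a). Since $\Delta^*\mathbf 1=0$, we have $\Delta^*\phi=(v\wedge T)\chi_TW\zeta$. The derivative of this expression in $\zeta$ is bounded by $Cv$, and it equals $vW$ outside
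\[
E=\{v>T\}\cup\{|X\beta_0|^2+|Xu|^2>T^2\}.
\]
For $\|u\|\le\sqrt T$, (A2) gives $P(E)\le CT^{-3}$. By H\"older's inequality, $\|\partial_uB_P(\beta_0,u)-\Psi_\lambda\|\le C/T$. Also $B_P(\beta_0,0)=0$. For $T\ge T_0$ this proves (B1), and (M) proves (B2), with $\|u_0-\Psi_\lambda^{-1}a\|\le C/T$. Moreover $\varphi=u_0^\top U_\lambda$ outside $E$, and $P[v^2|Xu_0|^21_E]\le CP(E)^{1/6}$. Therefore
\begin{equation}\label{L2}
\|\varphi-a^\top\Psi_\lambda^{-1}U_\lambda\|_{L_2(P)}\le CT^{-1/4}.
\end{equation}
Both functions in (\ref{L2}) have mean zero under each $P_i$. Theorem \ref{general} and Chebyshev's inequality now give a) and the expansion in b). Finally, $P|a^\top\Psi_\lambda^{-1}U_\lambda|^{5/2}\le C$ for unit $a$, so Lyapunov's theorem gives (\ref{clt}).
\end{proof}

\subsection*{Proof of Theorem \ref{wald}}
\begin{proof}
Let $\varphi_j$ be the influence function for the $j$-th column. By (\ref{near}) and Lemma \ref{local}, $\|\vt_Q-\vt_0\|\prec n^{-\delta/2}$ for each column, uniformly over $Q=\mu_{[J]}^D$ with $|D|\le2N$. The function $g$ is bounded by $\sL$ and is $\sL$-Lipschitz in $\bX\vt$, and $\|\Pn xx^\top\|\prec1$. On the clean sample, (\ref{var}) therefore equals $\Pn[\varphi_j\varphi_{j'}]+O_\prec(n^{-\delta/2})$, uniformly in $D$. Chebyshev's inequality and Lemma \ref{mm} give $\check V_{jj'}=P[\varphi_j\varphi_{j'}]+o_P(1)$. Now use (\ref{L2}), (\ref{clt}) and Slutsky's lemma.
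\end{proof}

\subsection*{Proof of Theorem \ref{minimax}a)}
\begin{proof}
Replace every $v_i$ by $1$. Conditions (A1)--(A4) persist, with another constant, by Lemma \ref{small}a). In this proof $C$ and $c$ do not depend on $\eps\in(0,1)$, so it suffices to reach $\tau+C\eps$, where $\tau=\tau(G,\beta_0)$.

If $\varphi=y^\top\phi(x)$ with $\pi^\top\phi=0$, then $P^\circ[\varphi\Lambda]=P[X^\top\Delta^*\phi]$. Every instrument satisfying (B2) thus yields an element of $\mathcal I$. In particular, (\ref{dpd}) with $\lambda=0$ and $T=T_0$ shows that $\tau\le C$.

Choose $\varphi^*=y^\top\phi^*(x)\in\mathcal I$ within $\eps$ of the infimum. It has mean zero and oscillation at most $C$. Let $\mathcal G$ be the set of pairs $\gamma=(\gamma_1,\gamma_2)$ of positive integer multiples of $\eps$ not exceeding $C+2$. Some $\gamma^*\in\mathcal G$ satisfies
\[
-\gamma_1^*+\eps\le\varphi^*\le\gamma_2^*-\eps,\qquad\gamma_1^*+\gamma_2^*\le\osc\varphi^*+4\eps .
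\]

\emph{Step 1: a finite family of instruments.} For $\gamma\in\mathcal G$, let $\varrho(t)=t^2/2-\eps^2\sqrt{(t+\gamma_1)(\gamma_2-t)}$ and
\[
f(\eta,\zeta)=\max\Big\{\sum_l\pi_l(\eta)\{\zeta_l\phi_l-\varrho(\phi_l)\}:\ \phi\in[-\gamma_1,\gamma_2]^{d+1},\ \pi(\eta)^\top\phi=0\Big\}.
\]
We have $\varrho''\ge1$, and $\varrho'$ maps $(-\gamma_1,\gamma_2)$ onto $\R$. The maximizer is therefore $\phi^\gamma_l=(\varrho')^{-1}(\zeta_l-b)$, where the number $b$ is determined by $\pi^\top\phi^\gamma=0$. It is smooth in $(\eta,\zeta)$ by the implicit function theorem, and $\nabla_\zeta f=\Delta^*\phi^\gamma$.

Differentiation in a direction $\dot\zeta\ne0$ gives $\dot\phi_l=(\dot\zeta_l-\dot b)/\varrho''(\phi_l^\gamma)$, where $\dot b$ is the mean of the $\dot\zeta_l$ with weights proportional to $\pi_l/\varrho''(\phi_l^\gamma)$. As $\dot\zeta_{d+1}=0$,
\begin{equation}\label{hess}
0<\sum_l\pi_l\dot\phi_l^2\le\dot\zeta^\top\nabla_\zeta^2f\,\dot\zeta=\sum_l\frac{\pi_l(\dot\zeta_l-\dot b)^2}{\varrho''(\phi^\gamma_l)}\le|\dot\zeta|^2 .
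\end{equation}

Take $\gamma=\gamma^*$, and consider the convex function $F(u)=Pf(X\beta_0,Xu)-a^\top u$. Let $\varphi^u$ be $\operatorname{sign}(u^\top\Lambda)$ minus its conditional mean given $x$ under $P^\circ$. The values of $\varphi^*+\eps\varphi^u/2$ are feasible in the definition of $f$. By Lemma \ref{small}c),
\[
F(u)\ge\tfrac12\eps P^\circ|u^\top\Lambda|-C\ge c\eps\|u\|-C,
\]
while $F(0)\le C$. So $F$ has a minimizer $u_\infty$ with $\|u_\infty\|\le C/\eps$. Stationarity says that $\varphi_\infty=y^\top\phi^{\gamma^*}(X\beta_0,Xu_\infty)$ belongs to $\mathcal I$. Compare it with $\varphi^*$ in the definition of $f$ and integrate. The linear terms agree, so $P^\circ\varrho(\varphi_\infty)\le P^\circ\varrho(\varphi^*)$. Hence
\[
\|\varphi_\infty\|_{L_2(P^\circ)}\le\|\varphi^*\|_{L_2(P^\circ)}+C\eps .
\]

Fix $R=C/\eps+C_0+4$, and use the instruments $\chi_T\phi^\gamma$, $\gamma\in\mathcal G$. Without the factor $\chi_T$, the Jacobian of $B_P(\beta_0,\cdot)$ is bounded below on $\|u\|\le R$, by (\ref{hess}) and Lemma \ref{small}a). By (A2) and (\ref{hess}), the effect of $\chi_T$ on this map and its Jacobian tends to zero as $T\to\infty$, uniformly in $n$, $u$ and the model. We may thus fix a constant $T$ for which (B1) holds for every $\gamma\in\mathcal G$. By (M) and (\ref{hess}), we may also require that, for $\gamma^*$, condition (B2) holds with $\|u_0\|\le R-3$, and that the influence function is within $\eps$ of $\varphi_\infty$ in $L_2(P^\circ)$.

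Write $\varphi_\gamma$ for the influence function when (B2) holds. We have shown that
\begin{equation}\label{best}
z\|\varphi_{\gamma^*}\|_{L_2(P^\circ)}+r(\gamma_1^*+\gamma_2^*)\le\tau+C\eps .
\end{equation}
Put $\tau_\gamma=z\|\varphi_\gamma\|_{L_2(P)}+r(\gamma_1+\gamma_2)$, which is at most $C$. Since $(y^\top\phi)^2\le\sum_ly_l\phi_l^2$, we have $P\varphi_\gamma^2\le P^\circ\varphi_\gamma^2$. So $\tau_{\gamma^*}\le\tau+C\eps$.

\emph{Step 2: adaptation.} For each $\gamma$, let $\check\theta_\gamma$ be the min--max corrected estimator. Define $\check\omega_\gamma$ by applying $\sM_{0,0}$ to
\[
D\mapsto\min\{1,(R-2-\|u_Q\|)_+\}\exp\Big[-\frac{z\{Qg^2(\vt_Q)\}^{1/2}+r(\gamma_1+\gamma_2)}{\eps^2}\Big],\qquad Q=\mu_{[J]}^D .
\]
Set $\widehat\theta=\sum_\gamma\check\omega_\gamma\check\theta_\gamma/\sum_\gamma\check\omega_\gamma$, with $0/0=0$.

Suppose that (B2) fails for $\gamma$. With high probability, $\|u_Q\|\ge R-2$ on the clean sample for all $|D|\le2N$. Otherwise $u_Q$ would be an interior minimizer, hence a root because the Jacobian is invertible, and Lemma \ref{local}a) and (M) would give (B2). So $\check\omega_\gamma=0$ by Lemma \ref{mm}.

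If (B2) holds, the argument for Theorem \ref{wald} gives $\check\omega_\gamma=\omega_\gamma+o_P(1)$, where
\[
\omega_\gamma=\min\{1,(R-2-\|u_0\|)_+\}\,e^{-\tau_\gamma/\eps^2}
\]
is not random. The weight $\omega_{\gamma^*}=e^{-\tau_{\gamma^*}/\eps^2}$ is bounded away from zero. Let $\bar\omega_\gamma$ be the normalized weights and $\bar\varphi=\sum\bar\omega_\gamma\varphi_\gamma$, where sums run over the $\gamma$ satisfying (B2). Theorem \ref{general} gives
\[
\sqrt n\,|\widehat\theta-\theta_0-\Pn\bar\varphi|\le r\sum\bar\omega_\gamma(\gamma_1+\gamma_2)+o_P(1).
\]
Every $\gamma$ with $\tau_\gamma>\tau_{\gamma^*}+\eps$ has $\bar\omega_\gamma\le e^{-1/\eps}$, and $|\mathcal G|\le C\eps^{-2}$. Therefore
\[
z\|\bar\varphi\|_{L_2(P)}+r\sum\bar\omega_\gamma(\gamma_1+\gamma_2)\le\sum\bar\omega_\gamma\tau_\gamma\le\tau+C\eps .
\]
Finally, $\limsup\Pr\{\pm\sqrt n\,\Pn\bar\varphi>z\|\bar\varphi\|_{L_2(P)}+\eps\}\le\alpha$. This follows from the central limit theorem for bounded summands, applied along subsequences on which the variance converges.
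\end{proof}

\subsection*{Proof of Theorem \ref{minimax}b)}
\begin{proof}
Norms of functions and means refer to $P^\circ$, and $\tau=\tau(G,\beta_0)\le C$.

\emph{Step 1: duality.} In the space of integrable functions with mean zero, consider the subspace and the convex set
\[
\mathcal T=\{h^\top\Lambda+t_0(x):h\in\R^p\},\qquad\mathcal K=\{t_1+t_2:\ \|t_1\|_1\le2r,\ \|t_2\|_2\le z\},
\]
where $t_0,t_1,t_2$ have mean zero. On $\mathcal T\cap\mathcal K$, conditioning on $x$ gives $\|t_0\|_1\le z+2r$, and then Lemma \ref{small}c) gives $\|h\|\le C$. Let $\tau'$ be the supremum over $\mathcal T\cap\mathcal K$ of the linear functional $h^\top\Lambda+t_0\mapsto a^\top h$.

The set $\mathcal K$ is symmetric and contains an $L_1$ ball. By the Hahn--Banach theorem, the functional has an extension which is bounded by $\tau'$ on $\mathcal K$. This extension has the form $t\mapsto P^\circ[\varphi t]$, with $\varphi$ bounded and centred. Its values on $\mathcal T$ show that $\varphi\in\mathcal I$. Its supremum over $\mathcal K$ is $z\|\varphi\|_2+r\osc\varphi$. Hence $\tau'\ge\tau$.

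Shrink a near-maximizer slightly. For some $\eps'\in(0,1)$ independent of $n$, we obtain $h,t_0,t_2$ with
\begin{equation}\label{cert}
a^\top h\ge\tau-\eps/2,\qquad\|t_2\|_2\le(1-\eps')z,\qquad\|h^\top\Lambda+t_0-t_2\|_1\le2(1-\eps')r .
\end{equation}

\emph{Step 2: truncation.} Replace $t_2$ by the centred version of $t_21\{|t_2|\le n^{1/4}\}$. This does not increase its $L_2$ norm, and it moves $t_2$ by $O(n^{-1/4})$ in $L_1$. Next put $w=h^\top\Lambda-t_2$ and $E=\{|t_0|>n^{1/4}\}$, and replace $t_0$ by $t_01_{E^c}+P^\circ[t_01_E]$. By the triangle inequality, $\|w+t_0\|_1$ increases by at most $2\|w1_E\|_1\le2\|w\|_2P^\circ(E)^{1/2}=o(1)$. So we may assume that $|t_0|,|t_2|\le Cn^{1/4}$, at the cost of a term $o(1)$ in the last inequality of (\ref{cert}).

\emph{Step 3: the two models.} Put $\beta_\pm=\beta_0\pm h/\sqrt n$ and $dG_\pm=(1\pm t_0/\sqrt n)\,dG$, and let $P_\pm$ be the resulting laws of one record. Put also $dP'_\pm=(1\pm t_2/\sqrt n)\,dP^\circ$. The second derivatives of $\pi$ are bounded, so the density of $P_\pm$ with respect to $P^\circ$ is $1\pm(h^\top\Lambda+t_0)/\sqrt n$, up to $O(n^{-3/4})$ in $L_1$. The total variation distance between $P_\pm$ and $P'_\pm$ is thus at most $\{(1-\eps')r+o(1)\}/\sqrt n$.

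Couple each record maximally with one drawn from $P'_\pm$. With probability tending to one, at most $r\sqrt n$ records differ. The adversary makes the replacements in that case, and otherwise does nothing. The law of the observed sample is then within $o(1)$ of $(P'_\pm)^{\otimes n}$ in total variation.

Along a subsequence, let $\|t_2\|_2\to\sigma\le(1-\eps')z$. The log-likelihood ratio of the two product laws is $2n^{-1/2}\sum_it_2(Z_i)+o_P(1)$, with limits $\mathcal N(\pm2\sigma^2,4\sigma^2)$. By the Neyman--Pearson lemma,
\[
\Pr\nolimits_+(\widehat\theta\le\theta_0)+\Pr\nolimits_-(\widehat\theta\ge\theta_0)\ge2\Pr\{\mathcal N(0,1)>(1-\eps')z\}-o(1),
\]
and the constant on the right exceeds $2\alpha$. On the respective events, $\mp\sqrt n(\widehat\theta-a^\top\beta_\pm)\ge a^\top h\ge\tau-\eps/2$.

It remains to check that $\tau(G_\pm,\beta_\pm)\le\tau+o(1)$. Take the instrument $\gamma^*$ from (\ref{best}), with an arbitrary accuracy $\eps''$ in place of $\eps$. It belongs to a fixed finite family with bounded derivatives. Passing from $(G,\beta_0)$ to $(G_\pm,\beta_\pm)$ changes the map $B$, its Jacobian and the second moment of $g$ by $o(1)$, uniformly on $\|u\|\le R$. By (M) the root $u_0$ moves by $o(1)$. Hence $\tau(G_\pm,\beta_\pm)\le\tau+C\eps''+o(1)$, as required.
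\end{proof}

\subsection*{Proof of Corollary \ref{sharp}}
\begin{proof}
Take $M=a$. For $\varphi\in\mathcal I$ we have $1=P^\circ[\varphi\,a^\top\Lambda]\le C\osc\varphi$. So $\tau\ge cr$, whatever the value of $\alpha$. In the models of Theorem \ref{minimax}b), $c\le V_\lambda\le C$ by Lemma \ref{small}a) and (A2). Under (\ref{clt}), the probability of an error of at least $cr/(2\sqrt n)$ in a given direction would have upper limit at most some $\alpha_0<1/2$, not depending on $\alpha$. This contradicts Theorem \ref{minimax}b) with $\alpha=\alpha_0$ and $\eps=cr/2$.
\end{proof}

\end{document}
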